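# How many claims does a parametric cover for heavy tail losses require? Sharp bounds for calibration beyond the range of the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid cover of Lopez and Nkameni, which indemnifies losses up to a threshold and pays an index-based amount above it. We determine how far tail modelling and additional index data can reduce the number of claims needed to price and calibrate it. We assume an exact trigger, a smooth ratio criterion with prices in units of the threshold, and a finite-dimensional Lipschitz family of payoffs. Losses are Pareto given the index, with an arbitrary tail index function. Let $p$ be a known lower bound on the probability of exceeding the threshold, and $R\le 1/p$ a known bound on the factor by which the index can multiply this probability. As $R\to\infty$, the worst-case number of claims is $N^{1+o(1)}$, where

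$$N=\exp\Big(2\sqrt{\log R\,\log\tfrac1{pR}}\Big)\ \text{ if } R\le p^{-1/2},\qquad N=1/p\ \text{ otherwise.}$$

The lower bound holds even when the distribution of the index is known. The upper bound is attained by a procedure that fits no tail regression. For $R=p^{-\rho}$ with $0<\rho<1/2$, and $p^{-\kappa}$ claims with $0<\kappa\le1$, we also find the exact exponent of the minimax pricing error.

**Key words:** parametric insurance; heavy-tailed distributions; extrapolation; minimax lower bounds.

## 1 Introduction

Parametric insurance is meant to take over where losses are too large for an indemnity contract, which is also where claims are scarcest. Lopez and Nkameni (2025), hereafter LN, calibrate such a cover with a criterion based on the ratio of compensation to loss. Maximizing the empirical criterion requires observed losses above the threshold, hence of the order of $1/p$ claims if the threshold is exceeded with probability $p$.

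To do better, LN propose two steps: fit the conditional tail on $n$ claims, then average over $m\gg n$ records of the index alone. Their Theorem 3.2 bounds the error by $m^{-1/2}$ plus a term $B_n$ inherited from the first step, which may be small. That result concerns a fixed threshold and a uniformly consistent estimator of the conditional tail index. It does not say how much can be saved at a high threshold. LN also leave open the case of a high-dimensional index, where such an estimator may not exist.

We answer these questions for the conditional Pareto model used in their simulations, with an arbitrary tail index function and an exact trigger. The answer depends on the *lift* of the index, the largest factor by which it multiplies the probability of exceeding the threshold. Given a known bound $R$ on the lift, define

$$N(p,R)=\begin{cases}\exp\Big(2\sqrt{\log R\,\log\frac1{pR}}\Big),&1\le R\le p^{-1/2},\\[1mm] 1/p,&p^{-1/2}\le R\le 1/p.\end{cases}\tag{1.1}$$

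Under the assumptions of Section 2, and as $R\to\infty$, we prove the following.

- With $N^{1+\varepsilon}$ claims, one can price and calibrate the cover, whatever the dimension of the index and without index-only records.
- If the index takes $K\to\infty$ equally likely values, no procedure succeeds with $\min(K,N^{1-\varepsilon})$ claims, even when $m=\infty$. For calibration, this is shown on an explicit one-parameter family of payoffs.
- For such an index, the two-step procedure succeeds with $K^{1+\varepsilon}\log^2(e/p)$ claims. The optimal number is thus $\min(K,N)^{1+o(1)}$ when $K$ exceeds every power of $\log(1/p)$.

For $R=p^{-\rho}$ with $\rho\le1/2$, formula (1.1) reads $N=p^{-2\sqrt{\rho(1-\rho)}}$. A lift of $p^{-1/10}$ therefore reduces the requirement from $p^{-1}$ to $p^{-3/5}$ claims, and no further if the index is unstructured.

**Review of literature.**

Extrapolation of a Pareto tail goes back to Weissman (1978). Ahn et al. (2025) compare the $1/p$ observations needed without a model to the $O(\log^2(1/p))$ that suffice for a single Pareto law. Tail index regression relies on structure in the covariates: a linear predictor in Wang and Tsai (2009), a high-dimensional version of it in Sasaki et al. (2024), trees in Farkas et al. (2024). Yang (2025) shows that exceedances concentrate on the covariates with the heaviest tail, an effect which the lift quantifies.

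On a logarithmic scale, our survival function is completely monotone. The closest work is Brown and Grabovsky (2024). They show that two such functions that agree within $\epsilon$ on $[0,1]$ may differ by $\epsilon^{(2/\pi)\arcsin(1/x)}$ at $x>1$. Their noise is deterministic, and their error is measured against the size of the function on the observed interval. Our error is measured against the vanishing probability to be estimated, which leads to a different, weighted, extremal problem.

Donoho and Liu (1991) and Polyanskiy and Wu (2021) express minimax risks for linear functionals through a modulus of continuity. From the latter we borrow the idea of treating linear estimators and least favourable mixtures by complex analysis. Rational interpolation (Walsh, 1935) and the discretization of potentials (Saff and Totik, 1997) are classical tools. To our knowledge, formula (1.1), the rate in Theorem 4.3 and the procedure of Section 3.1 are new.

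**Structure of the paper.**

1. Section 2 defines the cover, the model and the errors.
2. Section 3 gives the procedure and the upper bounds.
3. Section 4 gives the lower bounds and the exact convergence rate.

Section 5 concludes, and the proofs are gathered in Section 6.

## 2 Index based cover and calibration error

### 2.1 The cover and its criterion

Let $Y$ be the loss, $\mathbf W$ the index, with values in any measurable space, and $s>1$ the threshold. We consider the compensation

$$X_\theta=Y\mathbf 1_{Y\le s}+s\phi_\theta(\mathbf W)\mathbf 1_{Y>s},$$

its premium $\pi_\theta=(1+\tau)\mathbb E[X_\theta]$ with loading $\tau\ge0$, and the criterion

$$\mathfrak L_\theta=\mathbb E\big[L\big(X_\theta/Y-f(\pi_\theta)\big)\big].$$

This is the cover with exact trigger. LN use it in their empirical criterion (2.6), and their approximation $\mathfrak L^*_\theta$ is derived from it.

**Assumption 1.** The function $L$ is bounded and $C^2$ on $[-1,\infty)$, with $L'>0$. The price aversion is $f(\pi)=f_0(\pi/s)$, where $f_0:\mathbb R\to[0,1]$ is $C^2$, $f_0'>0$, and $f_0'$, $f_0''$ are bounded.

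The exponential $L$ of LN and a logistic $f_0$ are examples. Measuring prices in units of $s$ keeps the cost and the benefit of a change in $\theta$ comparable when $s$ varies.

**Assumption 2.** We have $\theta\in[0,1]^k$, $0\le\phi_\theta\le\Phi$, and $\sup_{\mathbf w}|\phi_\theta(\mathbf w)-\phi_{\theta'}(\mathbf w)|\le\Phi\|\theta-\theta'\|_\infty$.

### 2.2 Distribution of the losses

**Assumption 3.** For $t\ge1$, $S(t|\mathbf w)=\mathbb P(Y>t\mid\mathbf W=\mathbf w)=t^{-1/\gamma(\mathbf w)}$, where $\gamma$ is positive and measurable.

Write $S=\mathbb P(Y>s)$. For $0<p<1$ and $1\le R\le1/p$, let $\mathcal P(p,R)$ be the set of laws that satisfy Assumption 3 and

$$S\ge p,\qquad \sup_{\mathbf w}S(s|\mathbf w)\le RS.$$

For even $K$, let $\mathcal P_K(p,R)$ be the set of those for which $\mathbf W$ is uniform on $\{1,\dots,K\}$. The $K$ values may be the leaves of a tree or the $2^d$ combinations of $d$ binary covariates. On this class the law of $\mathbf W$ is known, so index-only records carry no information. Lower bounds for it hold for every $m$.

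### 2.3 Measuring the error

We observe $n$ independent claims $(Y_i,\mathbf W_i)$. A procedure returns a parameter $\hat\theta$ and an estimate $\hat S$ of $S$. Since $sS$ is the pure premium of the flat layer $\phi\equiv1$, we call the estimation of $S$ *pricing*. The errors are

$$\operatorname{Reg}=\frac{\max_\theta\mathfrak L_\theta-\mathfrak L_{\hat\theta}}{S},\qquad \operatorname{Err}=\Big|\frac{\hat S}{S}-1\Big|.$$

The division by $S$ is needed because every contract in the family is within $O(S)$ of the optimum.

Throughout, $C$ denotes a constant that may depend on $L,f_0,\tau,k,\Phi$ and on fixed exponents such as $\varepsilon$. It never depends on $s,p,R,K,n$ or the law of the data.

## 3 Calibration by extrapolation of the empirical criterion

### 3.1 The procedure

For a bounded function $g$ and $z\in[0,1]$, set

$$M_z(g)=\mathbb E\big[g(\mathbf W,Y/s^z)\mathbf 1_{Y>s^z}\big],\qquad M=M_1,$$

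and let $\hat M_z(g)$ be the corresponding empirical mean. Define

$$\beta=\mathbb E[Y\mathbf 1_{Y\le s}]/s,\qquad \bar f(x)=f_0((1+\tau)x),\qquad \Gamma(x)=L(1-\bar f(x)),$$

and $g_{\theta,a}(\mathbf w,y)=L(\phi_\theta(\mathbf w)/y-a)-L(1-a)$ for $a\in[0,1]$, $y\ge1$. Then

$$\mathfrak L_\theta=\Gamma\big(\beta+M(\phi_\theta)\big)+M(g_{\theta,a_\theta}),\qquad a_\theta=\bar f\big(\beta+M(\phi_\theta)\big).\tag{3.1}$$

Under Assumption 3, the law of $Y/s^z$ given $\mathbf W$ and $Y>s^z$ does not depend on $z$. Hence

$$M_z(g)=\mathbb E\big[S(s|\mathbf W)^z\,\bar g(\mathbf W)\big],\qquad \bar g(\mathbf w)=\mathbb E[g(\mathbf w,Y)\mid \mathbf W=\mathbf w].\tag{3.2}$$

Any approximation of $x$ by a combination of the powers $x^z$ therefore expresses the criterion at $s$ through lower thresholds, whatever the function $\gamma$. For a finite signed measure $\nu$ on $[0,1]$, define

$$b(\nu)=\sup_{0<x\le Rp}\frac{\big|\int x^z\nu(dz)-x\big|}{x+p},\qquad v(\nu)=\int p^{z/2-1}|\nu|(dz).$$

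The procedure has three steps.

- **Step 1.** Choose $\nu$ that minimizes $b(\nu)+v(\nu)/\sqrt n$ within a factor 2. This is a convex problem that involves only $(n,p,R)$.
- **Step 2.** For $u\in[p,1]$, let $\hat M^u(g)=\int(u/p)^{1-z}\hat M_z(g)\,\nu(dz)$. Let $\hat u$ be the largest $u$ with $\hat M^u(1)\ge u/2$, or $p$ if there is none. Set $\hat M=\hat M^{\hat u}$.
- **Step 3.** In (3.1), replace $M$ by $\hat M$ and $\beta$ by its empirical version $\hat\beta$. Let $\hat\theta$ maximize the result, and set $\hat S=\hat M(1)$.

The choice $\nu=\delta_1$ gives the one-step method of LN. Step 2 adapts to the unknown value of $S$.

**Proposition 3.1.** *Under Assumptions 1 and 2, for every $\nu$ and every law in $\mathcal P(p,R)$, Steps 2 and 3 give*

$$\mathbb E\min(1,\operatorname{Reg}+\operatorname{Err})\le C\Big(b(\nu)+\frac{1+v(\nu)}{\sqrt n}\Big).$$

The proof gives the same bound for the error on the premiums $sM(\phi_\theta)$, in units of $sS$ and uniformly in $\theta$.

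### 3.2 A sufficient number of claims

**Theorem 3.2.** *Let $0<\varepsilon<1$ and $n\ge N(p,R)^{1+\varepsilon}$. Under Assumptions 1 and 2, for every law in $\mathcal P(p,R)$, the procedure satisfies*

$$\mathbb E\min(1,\operatorname{Reg}+\operatorname{Err})\le CR^{-\varepsilon^2/32}.$$

The theorem does not require the consistency and Donsker conditions that LN place on the estimators of $S(s|\cdot)$ and $\gamma$ (their Assumptions 6 and 7.1). A bounded lift is covered by letting the bound $R$ grow slowly.

**Remark 3.3.** Both results extend beyond exact Pareto laws. Suppose that $S(t|\mathbf w)=\int t^{-x}\varsigma_{\mathbf w}(dx)$ for $t\ge1$, with a signed kernel $\varsigma$ on $(0,\infty)$ such that $s^{-x}\le RS$ on its support. Suppose also that $S\ge p$ and

$$\mathbb E|\varsigma_{\mathbf W}|(\mathbb R)\le C_0,\qquad \mathbb E\int s^{-x}|\varsigma_{\mathbf W}|(dx)\le C_0S.$$

The proof in Section 6.1 then holds with an extra factor $C_0$ in the bias, and with Hölder's inequality giving $\mathbb P(Y>s^z)\le C_0S^z$.

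This covers the generalized Pareto law $(1+t\gamma/\sigma)^{-1/\gamma}$ that LN fit to tornado losses, provided $\gamma(\mathbf w)\ge\gamma_->0$ and $\sigma(\mathbf w)/\gamma(\mathbf w)$ stays in a compact subset of $(0,1/2]$. The bound $1/2$ only fixes the monetary unit. Expanding in powers of $1/t$ gives the conditions with $C_0=3^{1/\gamma_-}$, after multiplying $R$ by a constant.

### 3.3 The two-step procedure on a partition

On $\mathcal P_K(p,R)$, the two-step procedure estimates $\gamma(\mathbf w)$ by the mean of $\log Y_i$ in cell $\mathbf w$. It then computes $\hat M$ under the fitted model and applies Step 3.

**Proposition 3.4.** *Let $0<\varepsilon<1$ and $n\ge K^{1+\varepsilon}\log^2(e/p)$. Under Assumptions 1 and 2, this procedure satisfies $\mathbb E\min(1,\operatorname{Reg}+\operatorname{Err})\le CK^{-\varepsilon/4}$ on $\mathcal P_K(p,R)$.*

## 4 Lower bounds

### 4.1 A necessary number of claims

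Split $\{1,\dots,K\}$ into two halves $I_1,I_2$, and consider the payoffs

$$\phi_\theta=1+(\Phi-1)\big[\theta\mathbf 1_{I_1}+(1-\theta)\mathbf 1_{I_2}\big],\qquad\theta\in[0,1].\tag{4.1}$$

Here $\Phi$ is a large enough constant, depending only on $L,f_0,\tau$. Under Assumption 1, define

$$\mathcal R_n^{\rm cal}=\inf_{\hat\theta}\sup_{\mathcal P_K(p,R)}\mathbb E\min(1,\operatorname{Reg}),\qquad \mathcal R_n^{\rm pr}=\inf_{\hat S}\sup_{\mathcal P_K(p,R)}\mathbb E\min(1,\operatorname{Err}).$$

The infima run over all procedures, which may depend on $s,p,R,K$.

**Theorem 4.1.** *Let $0<\varepsilon<1$. Along any sequence of parameters with $R\to\infty$, $K\to\infty$ and*

$$n\le\min\{K,\ N(p,R)^{1-\varepsilon}\},$$

*we have $\liminf\mathcal R_n^{\rm cal}\ge1/2$ and $\liminf\mathcal R_n^{\rm pr}\ge1/2$. This remains true if $\gamma$ is restricted to $[\gamma_0/C,\,2\gamma_0]$, where $\gamma_0=\log s/\log(1/p)$.*

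In the least favourable portfolios, a few cells have a heavier tail than all others and produce almost all exceedances. The tail indices of the remaining cells are arranged so that the sample cannot reveal these few.

Combining Theorem 3.2, Proposition 3.4 and Theorem 4.1 gives the main result.

**Corollary 4.2.** *Let $n^*$ be the smallest $n$ with $\mathcal R_n^{\rm cal}\le1/4$. If $R\to\infty$ and $\log K/\log\log(1/p)\to\infty$, then*

$$\log n^*\sim\min\{\log K,\ \log N(p,R)\}.$$

*The same holds for $\mathcal R_n^{\rm pr}$.*

In this regime, the two-step procedure has the optimal exponent when $K\le N$. When $K\ge N$, the optimal exponent is reached without estimating $\gamma$ and without index-only records.

The corollary also exhibits a conflict between two qualities expected of an index. A trigger $T$ satisfies $\mathbb P(Y>s\mid T(\mathbf W)>s)\le RS$. At $S=p$, a class that allows a trigger with precision $\sqrt p$ must thus have $R\ge p^{-1/2}$. If in addition $K\ge1/p$, it requires $p^{-1+o(1)}$ claims, as many as the one-step method.

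### 4.2 Exact convergence rate

For $0<\rho<1/2$, let $\kappa_*=2\sqrt{\rho(1-\rho)}$ and $\sigma_\rho(x)=\sqrt{(1-2\rho)^2-x^2}$. Define

$$\alpha(\rho,\kappa)=\frac1\pi\int_0^{1-2\rho}\Big(\frac{\kappa-\kappa_*}{\sigma_\rho(x)}-\arctan\frac{\sigma_\rho(x)}{\kappa_*}\Big)_+dx.$$

This function is continuous in $\kappa$, at most $\kappa/2$, and positive exactly when $\kappa>\kappa_*$.

**Theorem 4.3.** *Fix $0<\rho<1/2$ and $0<\kappa\le1$. Let $p\to0$, with $R=p^{-\rho}$, $n=\lceil p^{-\kappa}\rceil$ and $K\ge p^{-2}$. Then*

$$\mathcal R_n^{\rm pr}=p^{\alpha(\rho,\kappa)+o(1)}.$$

*Under Assumptions 1 and 2, the procedure of Section 3.1 satisfies $\mathbb E\min(1,\operatorname{Reg}+\operatorname{Err})\le p^{\alpha(\rho,\kappa)+o(1)}$ on the whole class $\mathcal P(p,R)$.*

For instance, $\alpha(\rho,1)$ tends to about $0.105$ as $\rho\to0$. With one expected exceedance and a weak index, the best worst-case relative error is thus about $n^{-0.105}$. The empirical estimate is not consistent in that situation.

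## 5 Conclusion

In the conditional Pareto model, the saving in claims is governed by the lift of the index and by its number of values. Extrapolation beyond the data remains possible when tail regression is out of reach, and (1.1) gives its limit on the logarithmic scale. Index-only records do not move this limit.

Several questions remain. We have not treated the basis risk of an imperfect trigger, general slowly varying factors, or adaptation to an unknown lift. Theorem 4.3 is sharp for pricing, but gives only an upper bound for the regret. Finally, our results identify exponents, and we make no claim about numerical performance at moderate sample sizes.

## 6 Appendix

Sections 6.1 and 6.2 prove the two propositions. Section 6.3 introduces the potential behind all three theorems. It gives the upper bounds in Sections 6.4 and 6.5, and the lower bounds in Sections 6.6 to 6.8. We write

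$$\ell=\log(1/p),\qquad r=\log R,\qquad \mathcal E(\ell,r)=\log N(p,R).$$

The function $\mathcal E$ is homogeneous of degree one, nondecreasing in each variable, and at least $r$.

### 6.1 Proof of Proposition 3.1

Let $\mathcal G$ consist of $1$, the $\phi_\theta$ and the $g_{\theta,a}$. Set $\mathcal D=\sup_{g\in\mathcal G}|\hat M(g)-M(g)|$.

**Step 1: reduction to $\mathcal D$.** Let $\hat{\mathfrak L}_\theta$ be the estimated criterion. The derivatives $\Gamma'$, $\Gamma''$, $\bar f'$ are bounded, $M(\phi_\theta)\le\Phi S$, and $|M(g_{\theta,a})-M(g_{\theta,a'})|\le CS|a-a'|$. Hence (3.1) gives

$$\sup_\theta\big|[\hat{\mathfrak L}_\theta-\Gamma(\hat\beta)]-[\mathfrak L_\theta-\Gamma(\beta)]\big|\le C\mathcal D+CS|\hat\beta-\beta|.$$

It follows that

$$\operatorname{Reg}+\operatorname{Err}\le C\big(\mathcal D/S+|\hat\beta-\beta|\big),\qquad \mathbb E|\hat\beta-\beta|\le n^{-1/2}.\tag{6.1}$$

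**Step 2: bias.** Let $u\in[S,1]$ and $x=S(s|\mathbf w)$. Since $xp/u\le Rp$,

$$\Big|\int(u/p)^{1-z}x^z\nu(dz)-x\Big|=\frac up\Big|\int(xp/u)^z\nu(dz)-\frac{xp}u\Big|\le b(\nu)(x+u).$$

By (3.2), $|\mathbb E\hat M^u(g)-M(g)|\le Cb(\nu)(S+u)$ for all $g\in\mathcal G$.

**Step 3: fluctuations.** Let $Z_z=\sup_{\mathcal G}|\hat M_z-M_z|$. The class $\mathcal G$ is bounded and has $\epsilon$-covering numbers at most $(C/\epsilon)^{k+1}$ in the uniform norm.

We apply symmetrization and the entropy bound for Rademacher sums (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8). Given the data, the expected supremum of the symmetrized sum is at most $C\,\#\{i:Y_i>s^z\}^{1/2}$. By Jensen's inequality, $\mathbb P(Y>s^z)\le S^z$. Therefore $\mathbb EZ_z\le C\sqrt{S^z/n}$.

Since $S+u\ge S^zu^{1-z}$,

$$\epsilon:=\sup_{u\in[S,1]}\sup_{g\in\mathcal G}\frac{|\hat M^u(g)-M(g)|}{S+u}\le Cb(\nu)+\int p^{z-1}S^{-z}Z_z\,|\nu|(dz).$$

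As $S\ge p$, we get $\mathbb E\epsilon\le C(b(\nu)+v(\nu)/\sqrt n)$.

**Step 4: choice of $u$.** Suppose $\epsilon\le1/4$. Then $\hat M^S(1)\ge S/2$, so $\hat u\ge S$. Next, $\hat u/2\le S+(S+\hat u)/4$, so $\hat u\le5S$. Hence $\mathcal D\le6\epsilon S$. We conclude by (6.1) and $\mathbb P(\epsilon>1/4)\le4\mathbb E\epsilon$. ∎

### 6.2 Proof of Proposition 3.4

Let $\epsilon=K^{-\varepsilon/4}$, which we may assume is at most $1/4$, and let $\ell'=\ell+1$. In cell $\mathbf w$, the variable $\log Y/\log s$ is exponential with rate $\lambda_{\mathbf w}=\log s/\gamma(\mathbf w)$, and $S(s|\mathbf w)=e^{-\lambda_{\mathbf w}}$.

Apply Bernstein's inequality to the cell counts and to the cell means. With probability at least $1-3K\exp(-K^{\varepsilon/2}/C)$, every cell satisfies $|\hat\lambda_{\mathbf w}/\lambda_{\mathbf w}-1|\le\epsilon/\ell'$. On this event,

$$|e^{-\hat\lambda_{\mathbf w}}-e^{-\lambda_{\mathbf w}}|\le\begin{cases}C\epsilon\, e^{-\lambda_{\mathbf w}},&\lambda_{\mathbf w}\le2\ell',\\ (\epsilon\lambda_{\mathbf w}/\ell')e^{-\lambda_{\mathbf w}/2}\le2\epsilon p,&\lambda_{\mathbf w}>2\ell'.\end{cases}$$

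Moreover, the fitted and true Pareto laws are within $C\epsilon$ in total variation. Thus $\mathcal D\le C\epsilon S$, and (6.1) applies. ∎

### 6.3 An explicit potential

Fix $\eta\in(0,1/4]$. For $0<A<B$, put $q=B-A$ and $D=\sqrt{B^2-A^2}$. We call $(A,B,\lambda)$ *admissible* if $A\ge\eta B$ and $D\le\lambda\le D/\eta$. Constants may now depend on $\eta$.

Let $\mu$ be the measure on $(A,\infty)$ with density

$$\mu'(x)=\frac1{\pi^2}\Big[\log\Big|\frac{t+D}{t-D}\Big|+\frac{2(\lambda-D)}t\Big],\qquad t=\sqrt{x^2-A^2}.$$

With $\sigma(\xi)=\sqrt{A^2-\xi^2}$, define

$$h(\xi,x)=\log\Big|\frac{x+\xi}{x-\xi}\Big|,\qquad G(\xi)=\int h(\xi,x)\,\mu(dx),$$

$$\Xi(c)=\frac2\pi\int_c^A\Big(\frac{\lambda-D}{\sigma(\xi)}-\arctan\frac{\sigma(\xi)}D\Big)d\xi\qquad(0\le c\le A).$$

**Lemma 6.1.** *For an admissible triple, the following hold.*

1. *For every interval $I$, $\mu(I)\le C\sqrt{q|I|}$. Also $\mu([A,B])\ge q/20$, and $D/(5x)\le\mu'(x)\le\lambda/(3x)$ for $x\ge4B$.*
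2. *For real $\xi\ge A$, $G(\xi)=\lambda-(B-\xi)_+$.*
3. *For $0\le c\le A$, $G(c)=\lambda-(B-c)-\Xi(c)$.*

**Proof.** Put $y=(x-A)/q$. Since $t^2/D^2=y(x+A)/(B+A)$, the number $t/D$ lies on the same side of 1 as $\sqrt y$, and further from it. The logarithm in $\mu'$ is therefore at most $\log|(\sqrt y+1)/(\sqrt y-1)|\le C|y-1|^{-1/2}$. The other term is at most $Cy^{-1/2}$. Thus

$$\mu'(x)\le C\sqrt q\,\big(|x-A|^{-1/2}+|x-B|^{-1/2}\big),$$

which gives the first bound. On $[A+q/2,B]$ we have $1/2\le t/D\le1$, so $\mu'\ge\pi^{-2}\log3$, which gives the second. The last bounds follow from $2y\le\log\frac{1+y}{1-y}\le\frac{2y}{1-y^2}$ at $y=D/t$. These estimates also show that $G$ is continuous on $\mathbb C$.

Off the two cuts $(-\infty,-A]$ and $[A,\infty)$, we have $G=\operatorname{Re}V$, where $V(\xi)=\int\log\frac{x+\xi}{x-\xi}\mu(dx)$. Changing the variable from $x$ to $t$,

$$V'(\xi)=\int_0^\infty\frac{2t}{t^2+\sigma^2}\,\mu'\,dt=\frac2\pi\Big(\arctan\frac D\sigma+\frac{\lambda-D}\sigma\Big),\qquad\operatorname{Re}\sigma>0.\tag{6.2}$$

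For $\sigma>0$, the first term follows from the residue theorem applied to $\frac t{t^2+\sigma^2}\log\frac{t+D}{t-D}$ in the upper half-plane. The identity extends by analyticity.

When $\xi$ tends to $x>A$ from above, $\sigma$ tends to $-it$. Then $\operatorname{Re}V'$ tends to 1 if $x<B$ and to 0 if $x>B$, boundedly on compact subsets of $(A,\infty)$. Hence $G(\xi)+(B-\xi)_+$ is constant on $[A,\infty)$.

To find the constant, let $\xi\to\infty$. We have $x\mu'(x)\to2\lambda/\pi^2$ and $\int_0^\infty h(1,y)\,dy/y=\pi^2/2$. Dominated convergence gives $G(\xi)\to\lambda$, which proves point 2. Point 3 follows by integrating (6.2) from $c$ to $A$. ∎

### 6.4 Construction of the weights

**Lemma 6.2.** *Let $B=\ell/2$ and $A=B-r$, with $r\ge40$. Suppose that $(A,B,\lambda)$ is admissible and $\lambda\le B$. Let $c\ge1$ satisfy $1\le A-c\le r/\eta$. Then there is a measure $\nu$ with*

$$b(\nu)\le Cr^3e^{-\Xi(c)},\qquad v(\nu)\le Cr^2e^{\lambda-\Xi(c)}.$$

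**Proof. Step 1: a Blaschke product.** Let $x_0=A$, and define $x_j$ by $\mu([A,x_j])=j$. Lemma 6.1 gives $x_2\le B$ and $\sum_{j\ge1}1/x_j\le\int\mu(dx)/x<\infty$. The product

$$\mathcal B(\xi)=\prod_{j\ge1}\frac{x_j-\xi}{x_j+\xi}$$

is thus analytic and bounded by 1 on the right half-plane. As $h(c,\cdot)$ decreases on $[A,\infty)$,

$$1/\mathcal B(c)\le e^{G(c)}.\tag{6.3}$$

We claim that, for real $\xi\ge A$,

$$|\mathcal B(\xi)|/\mathcal B(c)\le Cr(\xi-c)\,e^{G(c)-G(\xi)}.\tag{6.4}$$

We may assume that $\xi\in[x_l,x_{l+1})$ is not a zero of $\mathcal B$. The function $\tilde h(x)=h(\xi,x)-h(c,x)$ increases on $[A,\xi)$. It decreases on $(\xi,\infty)$, where it equals $\int_c^\xi2x(x^2-y^2)^{-1}dy$.

Compare $\tilde h(x_j)$ with the integral of $\tilde h$ over $[x_{j-1},x_j]$ when $j\le l$, and over $[x_j,x_{j+1}]$ when $j>l$. This gives

$$\sum_{j\ge1}\tilde h(x_j)\ge G(\xi)-G(c)-\int_{x_l}^{x_{l+1}}\tilde h\,d\mu.$$

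We have $e^{\tilde h(x)}\le1+2(\xi-c)/|x-\xi|$. On $[x_l,x_{l+1}]$, $\mu$ is a probability measure, and Lemma 6.1 yields $\int_{x_l}^{x_{l+1}}|x-\xi|^{-1/4}\mu(dx)\le Cr^{1/4}$. Jensen's inequality applied to $e^{\tilde h/4}$ then gives $\exp\int_{x_l}^{x_{l+1}}\tilde h\,d\mu\le Cr(\xi-c)$. This proves (6.4).

On a vertical line $\operatorname{Re}\zeta=c'\in(0,A)$, each factor of $\mathcal B$ has its smallest modulus on the real axis. For $c'=c$, use the first two factors and $x_2-c\le r':=2r/\eta$ to obtain

$$\frac{\mathcal B(c)}{|\mathcal B(c+iy)|}\le\frac{1+y^2/A^2}{1+y^2/r'^2}\le\frac1{1+y^2/r'^2}+\frac{r'^2}{A^2}.\tag{6.5}$$

**Step 2: a damped exponential.** Let $J=\lceil2B\rceil$ and

$$E(\zeta)=e^{B-\zeta}\Big[1-\Big(\frac\zeta{\zeta+2B}\Big)^J\Big]^2.$$

For $\operatorname{Re}\zeta\ge0$, the bracket has modulus at most $\min(2,\,2BJ/|\operatorname{Im}\zeta|)$. Its squared modulus therefore has integral at most $CB^2$ on every vertical line. With (6.3) and (6.5), this gives

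$$I:=\frac1{2\pi}\int\Big|\frac E{\mathcal B}(c+iy)\Big|dy\le Cr^2\frac{e^{B-c}}{\mathcal B(c)}\le Cr^2e^{\lambda-\Xi(c)}.\tag{6.6}$$

For real $\xi\ge0$, treating $\xi\le2B$ and $\xi>2B$ separately,

$$|E(\xi)-e^{B-\xi}|\le2e^{-B}e^{(B-\xi)_+}\le2e^{-\Xi(c)}e^{(B-\xi)_+}.\tag{6.7}$$

The last step uses $\Xi(c)\le B$, which follows from $G(c)\ge0$ and $\lambda\le B$.

**Step 3: interpolation.** For $c'\in(0,A)$, let

$$T_{c'}(\xi)=\frac1{2\pi}\int\frac{(E/\mathcal B)(c'+iy)}{c'+iy-\xi}\,dy.$$

By Cauchy's formula, $T_{c_2}-T_{c_1}=E/\mathcal B$ when $c_1<\operatorname{Re}\xi<c_2$. Consequently, the formulas

$$H=\mathcal BT_{c'}\ \text{ for }\operatorname{Re}\xi<c',\qquad H=E+\mathcal BT_{c'}\ \text{ for }\operatorname{Re}\xi>c'$$

define one analytic function on the right half-plane, which does not depend on $c'$ and is real on the real axis.

By Minkowski's inequality, the $L^2$ norm of $T_c$ on the line $\operatorname{Re}\xi=x$ is at most $I\sqrt{\pi/|x-c|}$, and a similar bound holds for $T_{c/2}$. Hence $H$ is bounded in $L^2$ over all vertical lines. By the Paley–Wiener theorem (Rudin, 1987, Theorem 19.2), it is a Laplace transform:

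$$H(\xi)=\int_0^\infty\psi(z)e^{-\xi z}dz,\qquad\psi\text{ real},\qquad\|\psi\|_2\le I.$$

The bound on the norm is obtained by letting $x\to0$.

For real $\xi\ge A$, we get from (6.4), the middle bound in (6.6), and Lemma 6.1,

$$|H(\xi)-E(\xi)|\le\frac{|\mathcal B(\xi)|\,I}{\xi-c}\le Cr^3e^{-\Xi(c)}e^{(B-\xi)_+}.$$

Since $\lambda\le B$, the Cauchy–Schwarz inequality also gives

$$\Big|\int_1^\infty\psi(z)e^{-\xi z}dz\Big|\le Ie^{-\xi}\le Cr^2e^{-\Xi(c)}e^{B-\xi}.$$

Together with (6.7), these bounds show that

$$\Big|\int_0^1\psi(z)e^{-\xi z}dz-e^{B-\xi}\Big|\le Cr^3e^{-\Xi(c)}e^{(B-\xi)_+}\qquad(\xi\ge A).$$

Take $\nu(dz)=p^{1-z/2}\psi(z)\,dz$ on $[0,1]$. The substitution $x=pe^{B-\xi}$ maps $[A,\infty)$ onto $(0,Rp]$ and gives the bound on $b(\nu)$. Finally, $v(\nu)=\int_0^1|\psi|\le I$. ∎

### 6.5 Proof of Theorem 3.2 and of the upper bound in Theorem 4.3

By Proposition 3.1, it suffices to exhibit a suitable $\nu$.

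**Theorem 3.2.** We may assume that $r$ is large. If $(1+\varepsilon/2)\mathcal E\ge\ell$, take $\nu=\delta_1$. Then $b=0$ and $v/\sqrt n=(np)^{-1/2}\le R^{-\varepsilon/4}$.

Otherwise $r<\ell/2$. Take $\eta=\varepsilon/4$, $B=\ell/2$ and $A=B-r$, so that $D=\mathcal E/2$. Let $\lambda=(1+2\eta)D<B$. Then $A^2\ge B^2(1-(1+2\eta)^{-2})\ge\eta B^2$, so the triple is admissible.

Let $c=A-\eta^2r$, which is at least $A/2$. On $[c,A]$ we have $\sigma^2\le2A\eta^2r\le\eta^2D^2$. The integrand in $\Xi$ is thus at least $2-\eta$, and $\Xi(c)\ge\eta^2r$. As $\sqrt n\ge e^\lambda$, Lemma 6.2 gives

$$b+\frac{1+v}{\sqrt n}\le Cr^3e^{-\eta^2r}\le CR^{-\varepsilon^2/32}.\qquad∎$$

**Upper bound in Theorem 4.3.** It is trivial if $\kappa\le\kappa_*$. Otherwise take $B=\ell/2$, $A=(1-2\rho)B$ and $\lambda=\kappa B$, so that $D=\kappa_*B$. Choose $\eta$ small.

The integrand in $\Xi$ is increasing and tends to $+\infty$ at $A$. It is negative at 0. Indeed, with $1-2\rho=\sin\vartheta$ and $\kappa_*=\cos\vartheta$,

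$$\frac{1-\kappa_*}{1-2\rho}=\tan\frac\vartheta2<\vartheta=\arctan\frac{1-2\rho}{\kappa_*}.\tag{6.8}$$

Let $c$ be its zero. Then $c/B$ is a constant in $(0,1-2\rho)$, and $\Xi(c)=\alpha(\rho,\kappa)\ell$. Since $\sqrt n\ge e^\lambda$ and $\alpha\le\kappa/2$, Lemma 6.2 bounds the risk by $C\ell^3p^{\alpha(\rho,\kappa)}$. ∎

### 6.6 Indistinguishable portfolios

From now on $2B=\ell-2$, the triple $(A,B,\lambda)$ is admissible, and $D\ge8$. By Lemma 6.1, we can choose $A'\in[B/\eta,2B/\eta]$ such that $\mu([A,A'])$ is an integer. Let $V_1$ and $G_1$ be defined as $V$ and $G$, with $\mu$ restricted to $[A,A']$. For $0<c<A$, put

$$U_c(\xi)=\exp\{V_1(\xi)-V_1(c)-(B-c)-\Xi(c)\}.$$

**Lemma 6.3.** *The function $U_c$ is bounded and analytic on $\{\operatorname{Re}\xi\ge0\}\setminus[A,A']$. It satisfies*

$$|U_c(x\pm i0)|\le e^{-(B-x)_+}\quad(A\le x\le A'),\qquad|U_c(iy)|\le e^{-(1-\eta)\lambda}\quad(y\in\mathbb R).$$

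**Proof.** Across $(A',\infty)$, $V_1$ jumps by $2\pi i\mu([A,A'])$, so $e^{V_1}$ extends analytically. It is bounded because $G_1$ is continuous and vanishes at infinity.

The function $G-G_1$ increases on $[0,A']$. Hence $G_1(x)-G_1(c)\le G(x)-G(c)$, and Lemma 6.1 gives the first bound.

On the imaginary axis $G_1=0$, so $|U_c|=\exp\{-\lambda+G(c)-G_1(c)\}$. Finally,

$$G(c)-G_1(c)\le\int_{B/\eta}^\infty\frac{3B}x\,\frac\lambda{3x}\,dx=\eta\lambda.\qquad∎$$

Let $\omega(\xi)=(\xi-B)/(\xi+B)$. Consider a signed measure $\Delta=\Delta_+-\Delta_-$ on $[\eta B,2B/\eta]$ with $|\Delta|(\mathbb R)\le1/2$. It defines two probability measures

$$Q_\pm=\Delta_\pm+(1-\Delta_\pm(\mathbb R))\,\delta_B.$$

A *$\Delta$-prior* assigns one of $Q_+,Q_-$ to each cell $\mathbf w$. It draws the variables $\xi_{\mathbf w}$ independently from these laws, and sets $\gamma(\mathbf w)=\log s/(B+\xi_{\mathbf w})$. Thus $S(s|\mathbf w)=e^{-B-\xi_{\mathbf w}}$. For large $\ell$, these tail indices lie in $[\gamma_0/C,2\gamma_0]$.

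**Lemma 6.4.** *Suppose that $|\int\omega^jd\Delta|\le\epsilon$ for all $j\ge1$, and that $n\le K$. Under any two $\Delta$-priors, the laws of the sample are at squared Hellinger distance at most $Cn\epsilon^{2(1-\eta)}$.*

*Suppose moreover that $\Delta$ is carried by $[B-r+2,\infty)$. Then the law drawn from a $\Delta$-prior belongs to $\mathcal P_K(p,R)$ with probability tending to one as $K\to\infty$.*

**Proof.** Condition on the $\mathbf W_i$. The cells are then independent. In a cell with $l\ge1$ claims, the variables $z_i=\log Y_i/\log s$ have joint density

$$\varphi_\pm(z)=\int\prod_{i=1}^l(B+\xi)e^{-(B+\xi)z_i}\,Q_\pm(d\xi).$$

We have $\varphi_-\ge\frac12\prod_i2Be^{-2Bz_i}$, and

$$\int_0^\infty\frac{(B+\xi)(B+\xi')e^{-(2B+\xi+\xi')z}}{2Be^{-2Bz}}\,dz=\frac1{1-\omega(\xi)\omega(\xi')}.$$

Expand the $l$-th power of this kernel. Since $\omega(B)=0$ and $Q_+-Q_-$ has total mass zero,

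$$\int\frac{(\varphi_+-\varphi_-)^2}{\varphi_-}\le2\sum_{j\ge1}\binom{j+l-1}j\Big(\int\omega^jd\Delta\Big)^2.$$

On the support of $\Delta$, $|\omega|\le\omega_0:=(2-\eta)/(2+\eta)$. Each squared moment is therefore at most $\epsilon^{2(1-\eta)}\omega_0^{2\eta j}$. The right-hand side is at most $2\epsilon^{2(1-\eta)}C_1^l$, with $C_1=(1-\omega_0^{2\eta})^{-1}$.

The squared Hellinger distance is bounded by the chi-square divergence and is subadditive over independent cells. Each cell count $l$ is binomial with parameters $(n,1/K)$, and $n\le K$. Hence

$$K\,\mathbb E[C_1^l\mathbf 1_{l\ge1}]\le K\,\mathbb E[lC_1^l]\le nC_1e^{C_1}.$$

This proves the first claim.

With probability tending to one, at least a quarter of the cells have $\xi_{\mathbf w}=B$. Then $S\ge e^{-2B}/4\ge p$, and $S(s|\mathbf w)\le e^{-2B+r-2}=Rp\le RS$. ∎

The two remaining proofs compare such priors, following the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4).

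### 6.7 Proof of Theorem 4.1

Let $\eta=\varepsilon/10$ and

$$r_1=\min\{r-2,\ (1-\eta)B,\ \log K\},\qquad c=B-r_1,\qquad A=c+\eta r_1,\qquad\lambda=D.$$

Then $r_1\to\infty$, $c\ge\eta B$, and $(1-\eta)r_1(2B-r_1)\le D^2\le2Br_1$.

On the first half of $[c,A]$, $\sigma^2\ge\eta^2r_1B$, so $\sigma/D\ge\eta/\sqrt2$. Consequently,

$$e^{\eta^2r_1/6}\le\Lambda:=e^{-\Xi(c)}\le e^{\eta r_1}.$$

**Step 1: the signed measure.** Using the principal square root, define

$$\varrho(\xi)=\sqrt{\frac{A-\xi}{A'-\xi}},\qquad\chi(\xi)=\frac{2\varrho(c)}{\varrho(c)+\varrho(\xi)},\qquad F(\xi)=\frac{(c+B)\,U_c(\xi)\chi(\xi)}{4(\xi-c)(\xi+B)}.$$

Off $[A,A']$, $\chi$ is analytic and $|\chi|\le2$, with $\chi(c)=1$. On the cut, $\varrho$ is purely imaginary, which gives $|\chi(x\pm i0)|^2\le4(A-c)/(x-c)$. The residue of $F$ at $c$ is $\Lambda e^{-r_1}/4$. Set

$$\Delta=\tfrac14\Lambda e^{-r_1}\delta_c+\Delta',\qquad\Delta'(dx)=-\pi^{-1}\operatorname{Im}F(x+i0)\,\mathbf 1_{[A,A']}(x)\,dx.$$

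By Lemma 6.3,

$$\int e^{(B-x)_+}|\Delta'|(dx)\le\frac1{4\pi}\int_A^\infty\frac{2\sqrt{A-c}}{(x-c)^{3/2}}\,dx=\frac1\pi.\tag{6.9}$$

In particular, $|\Delta|(\mathbb R)\le1/2$ eventually.

In the right half-plane, $|\omega|\le1$ and $F=O(|\xi|^{-2})$ at infinity. Contracting the imaginary axis onto the pole and the cut gives, for all $j\ge0$,

$$\int\omega^jd\Delta=-\frac1{2\pi}\int\omega(iy)^jF(iy)\,dy.\tag{6.10}$$

By Lemma 6.3 and $c\ge\eta B$, these moments are at most $Ce^{-(1-\eta)D}$ in absolute value.

**Step 2: the sample cannot distinguish the priors.** Lemma 6.4 bounds the squared Hellinger distances by $Cn\exp(-2(1-\eta)^2D)$.

If $r_1=\log K$, then $D\ge\sqrt{1-\eta}\,\log K$, and the bound is at most $CK^{-1/2}$.

Otherwise, eventually $r_1\ge(1-2\eta)\min(r,\ell/2)$ and $2B\ge(1-2\eta)\ell$. Hence

$$2(1-\eta)^2D\ge(1-\eta)^{5/2}\mathcal E(2B,r_1)\ge(1-5\eta)\mathcal E(\ell,r),$$

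and the bound is at most $CN^{-\varepsilon/2}$. It tends to zero in both cases.

**Step 3: the priors are separated.** Let $\Pi_0$ use $Q_-$ in all cells. For $i=1,2$, let $\Pi_i$ use $Q_+$ on $I_i$ and $Q_-$ elsewhere. The following statements hold with probability tending to one.

- Under each prior, the cells with $\xi_{\mathbf w}\ne c$ contribute at most $\Lambda^{1/2}e^{-2B}$ to $S$. This follows from (6.9) and Markov's inequality.
- Under $\Pi_0$, no cell has $\xi_{\mathbf w}=c$.
- Under $\Pi_i$ with $i=1,2$, the cells with $\xi_{\mathbf w}=c$ lie in $I_i$ and contribute at least $\Lambda e^{-2B}/16$ to $S$. Indeed, their number is binomial with mean $K\Lambda e^{-r_1}/8\ge\Lambda/8$, which tends to infinity.

Consider the event $\hat S\ge2\Lambda^{1/2}e^{-2B}$. On it, $\operatorname{Err}\ge1$ under $\Pi_0$. On its complement, $\operatorname{Err}\ge1-o(1)$ under $\Pi_1$. By Step 2 and Lemma 6.4, $\liminf\mathcal R_n^{\rm pr}\ge1/2$.

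For the regret, let $\beta_0=\min_{[0,2]}(-\Gamma')>0$. In (4.1), take $\Phi\ge1+4(1+4\|L\|_\infty)/\beta_0$. Since $S\le e^{-B}\to0$, eventually $\beta+M(\phi_\theta)\le2$.

Under $\Pi_1$, at least three quarters of $S$ come from $I_1$. For $\theta\ge1/2$, this gives $M(\phi_\theta)-M(\phi_0)\ge(\Phi-1)S/4$. By (3.1),

$$\mathfrak L_0-\mathfrak L_\theta\ge\big(\beta_0(\Phi-1)/4-4\|L\|_\infty\big)S\ge S.$$

Thus $\operatorname{Reg}\ge1$ under $\Pi_1$ when $\hat\theta\ge1/2$. By symmetry, $\operatorname{Reg}\ge1$ under $\Pi_2$ when $\hat\theta\le1/2$. Step 2 gives $\liminf\mathcal R_n^{\rm cal}\ge1/2$. ∎

### 6.8 Proof of the lower bound in Theorem 4.3

The risk is nonincreasing in $n$, and $\alpha$ is continuous in $\kappa$. We may therefore assume $\kappa>\kappa_*$. Fix a small $\eta$, and let

$$A=B-r+2,\qquad\kappa'=\kappa/(1-\eta)^3,\qquad\lambda=\kappa'B.$$

Then $A/B\to1-2\rho$ and $D/B\to\kappa_*$, and the triple is eventually admissible.

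**Step 1: a saddle point.** On $[0,A)$, $G_1'$ is increasing and $0\le G'-G_1'\le C$. By (6.2) and (6.8), $G'(0)$ stays below 1 by a fixed margin when $\eta$ is small. Also $G'(\xi)\ge2(\lambda-D)/(\pi\sigma(\xi))$.

Hence there is a unique $c\in(0,A)$ with $G_1'(c)=1$, and both $c$ and $A-c$ are of order $B$. The mass $\mu([A,A'])$ is also of order $B$. Differentiating under the integral, $V_1''(c)$ is positive and of order $1/B$, and $|V_1'''|\le CB^{-2}$ on the line $\operatorname{Re}\zeta=c$.

**Step 2: the signed measure.** Let $F(\xi)=U_c(\xi)/(\xi+B)^2$ and $\Delta(dx)=-\pi^{-1}\operatorname{Im}F(x+i0)\,dx$ on $[A,A']$. Lemma 6.3 and the argument for (6.10) give

$$\int e^{(B-x)_+}|\Delta|(dx)\le\frac1{\pi B},\qquad\Big|\int\omega^jd\Delta\Big|\le e^{-(1-\eta)\lambda}\quad(j\ge0).$$

Consider the two priors that use $Q_+$ in all cells and $Q_-$ in all cells. By Lemma 6.4, their squared Hellinger distance is at most $Cn\exp(-2\kappa B/(1-\eta))$, which tends to zero.

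**Step 3: separation.** Moving the contour to the line $\operatorname{Re}\zeta=c$,

$$\int e^{B-x}\Delta(dx)=-\frac{e^{-\Xi(c)}}{2\pi}\int\frac{\exp\{V_1(c+iy)-V_1(c)-iy\}}{(c+B+iy)^2}\,dy.$$

For $|y|\le B^{3/5}$, the exponent is $-V_1''(c)y^2/2+O(B^{-1/5})$, and the denominator is $(c+B)^2(1+o(1))$. This range contributes an amount of exact order $B^{-3/2}$ to the integral.

The function $G_1(c+iy)$ decreases with $|y|$, so the remaining range contributes $O(\exp(-B^{1/5}/C))$. Therefore $|\int e^{B-x}d\Delta|\ge B^{-3/2}e^{-\Xi(c)}/C$.

The mass $|\Delta(\mathbb R)|\le e^{-(1-\eta)\lambda}$ is negligible in comparison, because $\Xi(c)\le\lambda-D$ and $\eta\lambda\le D/2$ for small $\eta$. Moreover,

$$\Xi(c)\le\max\Xi=(\alpha(\rho,\kappa')+o(1))\,\ell.$$

The means of $e^{2B}S=K^{-1}\sum_{\mathbf w}e^{B-\xi_{\mathbf w}}$ under the two priors thus differ by at least $p^{\alpha(\rho,\kappa')+o(1)}$. Both means lie in $[1/2,2]$.

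The variances are at most $2R/K\le2p^{2-\rho}$. This is negligible with respect to the squared gap, since $2\alpha(\rho,\kappa')\le\kappa'<3/2$ and $\rho<1/2$. With probability tending to one, the two priors therefore give values of $S$ at relative distance at least $p^{\alpha(\rho,\kappa')+o(1)}$.

Step 2 and Lemma 6.4 yield $\mathcal R_n^{\rm pr}\ge p^{\alpha(\rho,\kappa')+o(1)}$. Letting $\eta\to0$ completes the proof. ∎
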